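# Sharp Bounds for Canonical Grammars and Online Learning of Multi Tier-Based Strictly Local Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Swanson (2025) learns the *multi tier-based strictly 2-local* (MTSL-2) languages by searching through tiers for a *canonical grammar*. This paper determines how far that approach can be improved in the worst case. For strings over $n$ symbols, without boundary markers, the largest canonical grammar has exactly $n\binom{n}{\lfloor n/2\rfloor}$ constraints. Up to a factor $1+o(1)$, this is also the optimal memory, in bits, of a deterministic online learner. Up to a constant factor, it is the optimal number of tier tests in a deterministic search. The same statements hold asymptotically with $(n/2)^k\binom{n}{\lfloor n/2\rfloor}$ for trees with $k=2$, and for strings with any fixed factor width $k\ge3$. Small targets do not remove the difficulty. I construct a string grammar with $O(n)$ constraints, each local or on a tier of at most three symbols, whose canonical form has $\Omega(2^n/n^{3/2})$ constraints. A deterministic online learner needs that many bits just to identify this grammar and its extensions by one constraint.

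## 1 Introduction

Many linguistic dependencies become local once irrelevant symbols are erased. Tier-based strictly local grammars (Heinz et al., 2011) express this by banning short factors on a *tier*, the set of symbols that are kept. For instance, banning $ll$ on the tier $\{l,r\}$ gives a dissimilation pattern in which any two $l$s are separated by an $r$. An MTSL grammar imposes any number of such bans, each on its own tier.

Swanson (2025) shows that every MTSL-2 language has a unique canonical grammar, which lists each true ban on each of its minimal tiers. The algorithm MTSL-BUFIA finds this grammar by examining $O(n^22^n)$ pairs of a factor and a tier, where $n$ is the size of the alphabet. That paper suggests that small tiers may keep the search manageable, and that an online version may be possible.

This paper asks how large the canonical grammar can be, how much of the search is necessary, and how much an online learner must remember. Table 1 gives the answers, together with the optimal number of changes of conjecture. Throughout, $C_n=\binom{n}{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$, and $\sim$ means that the ratio tends to 1 as $n$ grows.

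| Setting | Canonical constraints | Memory (bits) | Tier tests | Mind changes |
|---|---|---|---|---|
| strings, $k=2$ | exactly $nC_n$ | $\sim nC_n$ | $\Theta(nC_n)$ | exactly $n(2^n-1)$ |
| trees, $k=2$ | $\sim n^2C_n/4$ | $\sim n^2C_n/4$ | $\Theta(n^2C_n)$ | $\sim n^22^n/4$ |
| strings, fixed $k\ge3$ | $\sim(n/2)^kC_n$ | $\sim(n/2)^kC_n$ | $\Theta(n^kC_n)$ | $\sim(n/2)^k2^n$ |

*Table 1: Worst-case costs, for deterministic learners and searches. Strings have no boundary markers.*

The first row is exceptional. There are $n^2$ string 2-factors, but their tiers restrict one another so strongly that a factor of order $n$ disappears. In the other rows, the forbidding tiers of order $n^k$ factors can be chosen independently.

Section 2 sets out the definitions, and Section 3 reviews earlier work. Section 4 treats MTSL-2 over strings, and Section 5 illustrates the construction. Section 6 turns to trees and wider factors. Section 7 gives a search whose number of tests is optimal up to a constant. Section 8 proves the lower bounds for small grammars, and Section 9 concludes.

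## 2 Preliminaries

### 2.1 Strings and Trees

Fix an alphabet $\Sigma$ of size $n$. The set of symbols of $\Sigma$ occurring in $u$ is $\mathrm{sym}(u)$.

The *projection* of a string onto $T\subseteq\Sigma$ erases all symbols outside $T$. A string *$k$-factor* is a string of length $k$, and it occurs wherever it is a contiguous substring. As in Swanson (2025), strings have no boundary markers.

Trees are finite, ordered and labelled by $\Sigma$. To project a tree onto $T$, place a marker $\rtimes$ above the root, replace every node labelled in $\Sigma\setminus T$ by its sequence of children, and place a marker $\ltimes$ below each remaining leaf. The tree 2-factors are $a\lhd b$ (parent and child), $a\prec b$ (adjacent siblings), $\rtimes\lhd a$ and $a\lhd\ltimes$.

The following definitions apply to each of the three settings of Table 1.

**Definition 2.1 (MTSL).** A *constraint* is a pair $\langle f,T\rangle$, where $f$ is a $k$-factor and $\mathrm{sym}(f)\subseteq T\subseteq\Sigma$. A structure *violates* it if $f$ occurs in its projection onto $T$, and otherwise *obeys* it. A *grammar* $G$ is a set of constraints. Its *language* $L(G)$ consists of the structures obeying all of them.

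Constraints are *monotone*: a structure obeying $\langle f,T\rangle$ obeys $\langle f,T'\rangle$ for every $T'\supseteq T$. This is because an occurrence of $f$ on $T'$ survives the erasure of $T'\setminus T$.

**Definition 2.2 (Canonical Grammar).** The *theory* $\mathrm{Th}(D)$ of a set $D$ of structures is the set of constraints obeyed by all its members. The *canonical grammar* of a language $L$ consists of those $\langle f,T\rangle\in\mathrm{Th}(L)$ for which $T$ is inclusion-minimal, given $f$.

By monotonicity, minimality can be checked by deleting one symbol at a time. The smallest language containing $D$ is $L(\mathrm{Th}(D))$, and its theory is $\mathrm{Th}(D)$. Languages and theories therefore correspond one to one. Since there are finitely many constraints, every theory is the theory of a finite sample.

### 2.2 Costs of Learning

A *text* for $L$ is an infinite listing of exactly the members of $L$, with repetitions and pauses allowed. A learner *identifies* $L$ if its conjectures converge to a grammar for $L$ on every such text (Gold, 1967). A *mind change* is a change in the conjectured language. All learners and search procedures in this paper are deterministic.

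**Definition 2.3 (Online Learner).** An *online learner* holds a binary string as its state. Its next state depends only on the current state and the next example, and its conjecture depends only on its state. Its *memory* is the length of its longest reachable state. The computation within an update is unrestricted.

**Definition 2.4 (Tier Test).** A *tier test* on a sample $D$ asks whether a given constraint belongs to $\mathrm{Th}(D)$.

Three quantities govern these costs:

- $\gamma$, the largest number of constraints in a canonical grammar;
- $\lambda$, the base-2 logarithm of the number of languages;
- $\eta$, the largest number of strict inclusions in a chain of languages.

The first lemma is standard. Its learner is the usual one for a lattice of hypotheses (Heinz et al., 2012).

**Lemma 1.** *The least memory of an online learner identifying all the languages is within 1 of $\lambda$. The least worst-case number of mind changes of a learner identifying them is $\eta$. A procedure that determines $\mathrm{Th}(D)$ from tier tests alone needs at least $\lambda$ tests on some sample.*

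*Proof.* Each language needs its own state, and fewer than $2^{\mu+1}$ states have length at most $\mu$. So the memory exceeds $\lambda-1$. Conversely, number the theories with $\lceil\lambda\rceil$ bits and update by $\mathrm{Th}(D\cup\{w\})=\mathrm{Th}(D)\cap\mathrm{Th}(\{w\})$. On a text for $L$, this learner reaches $\mathrm{Th}(L)$ after finitely many examples.

Its conjectures increase, so it makes at most $\eta$ mind changes. Now take any successful learner and a chain $L_0\subsetneq\dots\subsetneq L_\eta$. Present a text for $L_0$ until the learner conjectures $L_0$, continue with a text for $L_1$ until it conjectures $L_1$, and so on. This forces $\eta$ mind changes.

Finally, a binary decision tree with $2^\lambda$ outcomes has depth at least $\lambda$. □

**Lemma 2.** *Suppose each $i\in\{1,\dots,N\}$ has a structure $w_i$, a constraint $c_i$ and a numerical weight. Suppose that $w_i$ violates $c_i$, and that for $j\ne i$ it violates $c_j$ only if $i$ is strictly heavier than $j$. Then $\eta\ge N$, and $\lambda$ is at least the number of indices of any one weight.*

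*Proof.* Order the indices by nondecreasing weight, and put $L_i=L(\{c_j:j>i\})$. Then $L_0\subseteq\dots\subseteq L_N$ and $w_i\in L_i\setminus L_{i-1}$. Among the constraints of its own weight, $w_i$ violates only $c_i$. So different subsets of those constraints define different languages. □

### 2.3 Three Classical Results

I use the following results about the subsets of a $p$-element set.

- **Sperner (1928).** An antichain, that is, a family of pairwise incomparable subsets, has at most $C_p$ members.
- **Alekseev (1989).** The number of families closed under intersection, or equivalently under union, is $2^{(1+o(1))C_p}$. This also bounds the number of upward closed families, a case due to Kleitman (1969).
- **Hansel (1966).** There are a fixed partition of the subsets into $C_p$ chains and an adaptive procedure that determines any monotone Boolean function by evaluating it at most twice on each chain.

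## 3 Existing Approach: MTSL-BUFIA

Jardine and Heinz (2016) learn a single tier from the sets of symbols that intervene between two positions, and Lambert (2021) learns a single tier online. Learners for several tiers were proposed by McMullin et al. (2019), De Santo and Aksënova (2021) and Swanson (2024). Lambert (2026) studies multi-tier classes through logic and algebra.

The closest work is Swanson (2025). Given a sample $D$, MTSL-BUFIA takes each absent 2-factor in turn and searches upward through its tiers, skipping supersets of forbidding tiers already found. It returns the canonical grammar of $L(\mathrm{Th}(D))$. Its $O(n^22^n)$ bound counts the tiers examined, and simple samples attain it. Fix $c\in\Sigma$ and let $D=\{acb:a,b\ne c\}$. For each pair of distinct symbols $a,b\neq c$, the algorithm tests all $2^{n-3}$ tiers that contain $a$ and $b$ but not $c$.

To my knowledge, the best general bounds available so far come from treating each factor separately. For 2-factors, the results of Section 2.3 then give $\gamma,\lambda=O(n^2C_n)$. Whether such bounds are attained depends on interactions between factors, because a structure that exhibits one factor on a tier also exhibits many others.

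## 4 MTSL-2 over Strings

In this section, a string violates $\langle ab,T\rangle$ exactly when it has a substring $avb$ with $\mathrm{sym}(v)\cap T=\varnothing$.

### 4.1 Upper Bounds

**Lemma 3.** *If $\langle ab,T\rangle$ and $\langle ay,T\rangle$ belong to $\mathrm{Th}(D)$ and $y\notin\{a,b\}$, then so does $\langle ab,T\setminus\{y\}\rangle$.*

*Proof.* Suppose a member of $D$ has a substring $avb$ in which $v$ avoids $T\setminus\{y\}$. If $y$ is absent from $v$, this substring violates $\langle ab,T\rangle$. Otherwise its prefix ending at the first $y$ violates $\langle ay,T\rangle$. □

It follows that all factors with the same first symbol must share a single antichain. This is a form of a known fact about antimatroids: their circuits are incomparable, and each has a unique root (Korte et al., 1991). I give a direct proof.

**Lemma 4.** $\gamma\le nC_n$.

*Proof.* Fix a language and a symbol $a$. Give each canonical constraint $\langle ab,T\rangle$ the *key* $S=(T\setminus\{a\})\cup\{b\}$. Then $T=S\cup\{a\}$, and $a\in S$ exactly when $b=a$.

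Suppose distinct canonical constraints $\langle ab,T\rangle$ and $\langle ab',T'\rangle$ have keys $S\subseteq S'$. Then $T\subseteq T'$. If $b=b'$, this contradicts the minimality of $T'$, so $b\ne b'$. Also $b\ne a$, since otherwise $a\in S'$ and $b'=a=b$. By monotonicity, the language obeys $\langle ab,T'\rangle$. Lemma 3 shows that it obeys $\langle ab',T'\setminus\{b\}\rangle$, which again contradicts minimality.

The keys are therefore distinct and form an antichain. Sperner's theorem allows at most $C_n$ of them for each $a$. □

**Lemma 5.** *$\lambda\le(1+o(1))nC_n$ and $\eta\le n(2^n-1)$.*

*Proof.* Define
$$\mathcal W_a(D)=\{\mathrm{sym}(u): u\text{ is nonempty and }au\text{ is a substring of a member of }D\}.$$
Some member of $D$ violates $\langle ab,T\rangle$ if and only if
$$W\cap T=\{b\}\quad\text{for some }W\in\mathcal W_a(D).\tag{1}$$
Indeed, a violating substring $avb$ supplies $W=\mathrm{sym}(vb)$. Conversely, if $\mathrm{sym}(u)\cap T=\{b\}$, then cutting $au$ after the first $b$ in $u$ gives a violating substring. Both directions also hold when $b=a$.

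If a union of sets meets $T$ in exactly $\{b\}$, then one of those sets does. So (1) is unaffected by closing $\mathcal W_a(D)$ under unions. A theory is thus determined by $n$ union-closed families, and Alekseev's theorem gives the bound on $\lambda$.

If $L\subsetneq L'$ are languages, then $\mathcal W_a(L)\subseteq\mathcal W_a(L')$ for all $a$. Their theories differ, so by (1) at least one inclusion is strict. There are only $n(2^n-1)$ pairs $(a,W)$ with $W$ nonempty, which bounds $\eta$. □

Condition (1) also gives an explicit online learner. It keeps one bit for each pair $(a,W)$ and sets at most $n|w|$ bits on reading $w$.

### 4.2 Sweeps

The matching constructions arrange the alphabet on a circle. Let $\Sigma=\mathbb Z_n$. The *offset* of $x$ from $a$ is the number in $\{1,\dots,n\}$ congruent to $x-a$. In particular, $a$ has offset $n$ from itself.

**Definition 4.1 (Sweep).** A *sweep* consists of a symbol $a$ followed by the members of a nonempty set $W\subseteq\Sigma$, in increasing order of offset from $a$. Its *span* is the offset of its last symbol. Its number of *skips* is its span minus $|W|$. Its *weight* is its span plus its number of skips.

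A sweep travels at most once around the circle, and its skips are the symbols it passes without writing. There are $n(2^n-1)$ sweeps.

Let $0=o_0<o_1<\dots<o_r\le n$ be the distances travelled at the successive positions of a sweep. For $i<j$, the substring from position $i$ to position $j$ is again a sweep. It has span $o_j-o_i$ and $\sum_{i<l\le j}(o_l-o_{l-1}-1)$ skips. Hence:

> (∗) A proper substring of a sweep, if it has length at least two, is a sweep with no more skips and with strictly smaller weight.

**Lemma 6.** $\gamma\ge nC_n$.

*Proof.* Let $h=\lceil n/2\rceil$. For each symbol $a$ and each $h$-element set $S\subseteq\Sigma$, let $b$ be the member of $S$ with the largest offset from $a$, and put $\langle ab,S\cup\{a\}\rangle$ in $G$. Since $a\in S$ exactly when $b=a$, the key of this constraint is $S$. So $G$ has $n\binom nh=nC_n$ constraints.

Every sweep with at most $h-2$ skips lies in $L(G)$. To see this, suppose a sweep violates $\langle ab,S\cup\{a\}\rangle$. The violating substring is a sweep from $a$ to $b$ that skips all $h-1$ members of $S\setminus\{b\}$. By (∗), the whole sweep has at least $h-1$ skips.

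Now take $\langle ab,T\rangle\in G$ with key $S$, and any $x\in T\setminus\{a,b\}=S\setminus\{b\}$. The sweep from $a$ to $b$ that skips exactly $S\setminus\{b,x\}$ has $h-2$ skips, so it lies in $L(G)$. It violates $\langle ab,T\setminus\{x\}\rangle$. Thus $T$ is minimal, and every constraint of $G$ belongs to the canonical grammar of $L(G)$. □

**Lemma 7.** *$\eta\ge n(2^n-1)$ and $\lambda\ge(1-o(1))nC_n$.*

*Proof.* For a sweep $w=avb$, let $c(w)=\langle ab,\Sigma\setminus\mathrm{sym}(v)\rangle$. Neither $a$ nor $b$ occurs in $v$, so this is a constraint, and $w$ violates it.

Suppose a sweep $w'$ violates $c(w)$. It has a substring $w''=av''b$ with $\mathrm{sym}(v'')\subseteq\mathrm{sym}(v)$. This substring is a sweep with the same span as $w$, and it skips everything that $w$ skips. Therefore
$$\mathrm{weight}(w')\ge\mathrm{weight}(w'')\ge\mathrm{weight}(w).$$
By (∗), the first inequality is strict unless $w'=w''$. The second is strict unless $w''=w$. So Lemma 2 applies to the set of all sweeps, and $\eta\ge n(2^n-1)$.

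Next consider the sweeps $avb$ with span $n-j$ and $|v|=\lfloor n/2\rfloor-2j$, for $0\le j\le n/4$. They all have weight $2n-\lfloor n/2\rfloor-1$. By Lemma 2,
$$\lambda\ge n\sum_{0\le j\le n/4}\binom{n-1-j}{\lfloor n/2\rfloor-2j}.$$
For fixed $j$, the summand divided by $C_n$ tends to $2^{-1-j}$. These limits sum to 1, which gives the bound. □

**Theorem 1.** *For MTSL-2 over strings, $\gamma=nC_n$ and $\eta=n(2^n-1)$ for every $n\ge1$, and $\lambda\sim nC_n$. Hence the optimal memory of an online learner is $(1+o(1))nC_n$ bits, and the optimal number of mind changes is $n(2^n-1)$.*

*Proof.* Lemmas 4 and 5 give the upper bounds, and Lemmas 6 and 7 give the lower bounds. Lemma 1 gives the consequences for learning. □

## 5 Example

Take $\Sigma=\{0,1,2,3\}$, so that $h=2$ in Lemma 6. Table 2 lists the six constraints whose factor begins with 0. The last column gives a member of the language showing that the tier cannot be reduced.

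| key | factor | tier | sweep |
|---|---|---|---|
| $\{1,2\}$ | 02 | $\{0,1,2\}$ | 012 |
| $\{1,3\}$ | 03 | $\{0,1,3\}$ | 0123 |
| $\{2,3\}$ | 03 | $\{0,2,3\}$ | 0123 |
| $\{0,1\}$ | 00 | $\{0,1\}$ | 01230 |
| $\{0,2\}$ | 00 | $\{0,2\}$ | 01230 |
| $\{0,3\}$ | 00 | $\{0,3\}$ | 01230 |

*Table 2: One quarter of a largest canonical grammar on four symbols.*

Rotating the circle gives 24 constraints in all. Applying Sperner's theorem to each factor separately would allow $4C_3+12C_2=36$. The first column shows the obstacle: the factors 02, 03 and 00 together already fill a largest antichain of keys.

For mind changes, take $\Sigma=\{0,1\}$. In order of weight, the sweeps are 01, 10, 010, 101, 00, 11. Each violates a constraint that all the earlier ones obey. On this sequence MTSL-BUFIA changes its conjecture $2(2^2-1)=6$ times.

## 6 Trees and Wider Factors

Lemma 3 holds because a symbol intervening between $a$ and $b$ creates another factor beginning with $a$. In the other two settings this can be avoided by writing the interveners symmetrically, so that any factor they help to create contains a repeated symbol.

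For trees, let $k=2$ and let $F$ be the set of sibling factors $a\prec b$ with $a\ne b$. For strings with fixed $k\ge3$, let $F$ be the set of $k$-factors with pairwise distinct symbols. In both cases $|F|\sim n^k$.

**Lemma 8.** *For every $f\in F$ and $V\subseteq\Sigma\setminus\mathrm{sym}(f)$ there is a structure $M(f,V)$ with the following property. For $g\in F$, it violates a constraint $\langle g,T\rangle$ if and only if $g=f$ and $T\cap V=\varnothing$.*

*Proof.* Write $V=\{v_1,\dots,v_m\}$. Whenever $T$ meets $V$, let $v$ be the member of $T\cap V$ with least index.

For trees, let $f=a\prec b$. Take a root labelled $a$ with two unary branches. Read downward, the left branch is $v_1\cdots v_ma$ and the right branch is $v_1\cdots v_mb$. In any projection, the only possible siblings are the highest surviving nodes of the two branches. If $T$ meets $V$, both are labelled $v$, so no member of $F$ occurs. Otherwise the only possible sibling factor is $f$, and it occurs when $a,b\in T$.

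For strings, write $f=ayb$ with $|y|=k-2$, and take
$$M(f,V)=a\;v_mv_m\cdots v_1v_1\;y\;v_1v_1\cdots v_mv_m\;b.$$
If $T$ avoids $V$, the projection is a subsequence of $f$. Its only possible $k$-factor is $f$, which occurs when $\mathrm{sym}(f)\subseteq T$.

If $T$ meets $V$, cut the projection in the middle of each surviving pair $v_iv_i$ of the display. A factor with distinct symbols cannot cross a cut. The central piece has the form $vy'v$, so it has length at most $k$ and a repeated symbol. Every other piece has length at most $2<k$. Hence no member of $F$ occurs. □

**Theorem 2.** *For trees with $k=2$, and for strings with fixed $k\ge3$,*
$$\gamma\sim\lambda\sim(n/2)^kC_n\qquad\text{and}\qquad\eta\sim(n/2)^k2^n.$$
*The optimal online memory and number of mind changes are asymptotic to these two expressions, respectively.*

*Proof.* I begin with the lower bounds. Let $c(f,V)=\langle f,\Sigma\setminus V\rangle$. By Lemma 8, $M(f',V')$ violates $c(f,V)$ exactly when $f'=f$ and $V'\subseteq V$. Lemma 2, with weight $-|V|$, gives $\eta\ge|F|2^{n-k}$ and $\lambda\ge|F|C_{n-k}$.

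Let $G$ consist of all $c(f,V)$ with $|V|=\lfloor(n-k)/2\rfloor$. For such a pair and any $x\notin V\cup\mathrm{sym}(f)$, the structure $M(f,V\cup\{x\})$ lies in $L(G)$ and violates $c(f,V\cup\{x\})$. So every constraint of $G$ is canonical, and $\gamma\ge|F|C_{n-k}$.

For the upper bounds, split a theory into parts according to the factor. The forbidding tiers of a factor with $j$ distinct alphabet symbols form an upward closed family on the other $n-j$ symbols. By Section 2.3, this family has at most $C_{n-j}$ minimal members and can be specified by $(1+o(1))C_{n-j}$ bits. Along a chain of languages it shrinks at most $2^{n-j}$ times. Summing over $F$ matches the lower bounds asymptotically.

The other parts have lower order. For strings, only $O(n^{k-1})$ factors lie outside $F$. For trees, only $O(n)$ sibling and marker factors lie outside $F$. The dominance factors $a\lhd b$ are handled together. A tree violates $\langle a\lhd b,T\rangle$ exactly when one of its root-to-leaf label strings violates $\langle ab,T\rangle$. The dominance part of a tree theory is therefore a string theory. By Theorem 1, it adds $O(nC_n)$ to $\gamma$ and $\lambda$, and $O(n2^n)$ to $\eta$.

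The result follows from $C_{n-k}\sim2^{-k}C_n$ and Lemma 1. □

## 7 Search Complexity

Running Hansel's procedure on each factor takes $O(n^kC_n)$ tier tests. For string 2-factors, Lemma 3 lets the searches for different factors answer one another's questions.

Fix a sample $D$ and a symbol $a$. Partition $\Sigma\setminus\{a\}$ into sets $P$ and $Q$ whose sizes differ by at most one. For $b\in Y\subseteq Q$ and $Z\subseteq P$, let $\mathrm{ban}(b,Y,Z)$ be the truth value of
$$\langle ab,\{a\}\cup Y\cup Z\rangle\in\mathrm{Th}(D).$$

**Algorithm 1** Shared tier search

```
Data:   sample D, symbol a, partition P, Q of Σ \ {a}
Result: all values ban(b, Y, Z)

foreach nonempty Y ⊆ Q, in order of decreasing size:
  foreach b ∈ Y:
    run Hansel's procedure on Z ↦ ban(b, Y, Z),
    answering a request for the value at Z as follows:
      if ban(b, Y ∪ {y}, Z) is false for some y ∈ Q \ Y:
        answer false
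      else if ban(y, Y ∪ {y}, Z) is true for some y ∈ Q \ Y:
        answer true
      else:
        answer by a tier test
```

**Lemma 9.** *Algorithm 1 is correct and makes at most $2C_{|P|}2^{|Q|}$ tier tests.*

*Proof.* All values for $Y\cup\{y\}$ are known before $Y$ is processed. The answer *false* is correct by monotonicity. When the second branch answers *true*, both $ab$ and $ay$ are banned on $\{a,y\}\cup Y\cup Z$. That answer is then correct by Lemma 3.

Charge a test at $(b,Y,Z)$ to the pair consisting of the set $U=Y\setminus\{b\}$ and the Hansel chain containing $Z$. I claim that all tests charged to one pair have the same $b$.

Suppose instead that $(b,U\cup\{b\},Z)$ and $(b',U\cup\{b'\},Z')$ are both tested, with $b\ne b'$. Since $Z$ and $Z'$ lie on one chain, we may assume $Z\subseteq Z'$. At the former triple, the first condition of the algorithm failed for $y=b'$, so $\mathrm{ban}(b,U\cup\{b,b'\},Z)$ is true. At the latter triple, the second condition failed for $y=b$, so $\mathrm{ban}(b,U\cup\{b,b'\},Z')$ is false. This contradicts monotonicity.

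Each pair is thus charged by only one run of Hansel's procedure, and hence at most twice. There are at most $2^{|Q|}C_{|P|}$ pairs. □

**Theorem 3.** *The optimal worst-case number of tier tests for finding the canonical grammar of $L(\mathrm{Th}(D))$ is $\Theta(nC_n)$ for strings with $k=2$. It is $\Theta(n^kC_n)$ for trees with $k=2$ and for strings with fixed $k\ge3$.*

*Proof.* The canonical grammar determines the theory, so the lower bounds follow from Lemma 1 and Theorems 1 and 2. In the last two settings, Hansel's procedure gives the upper bound directly.

For string 2-factors, run Algorithm 1 twice for each $a$, exchanging $P$ and $Q$ the second time. Handle $aa$ by a separate run of Hansel's procedure. Since $C_{|P|}2^{|Q|}=O(2^n/\sqrt n)$, each $a$ costs $O(C_n)$ tests. □

Compared with the $O(n^22^n)$ bound for MTSL-BUFIA, this saves a factor of order $n^{3/2}$ over strings and $\sqrt n$ over trees. No larger saving is possible. The theorem counts tests only, and does not bound the bookkeeping between them.

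## 8 Small Grammars

The extremal grammars above are themselves exponentially large. This section shows that, for MTSL-2 over strings, nearly the same costs arise from targets with very short descriptions. Call a constraint *local* if its tier is $\Sigma$.

Let $n$ be large, and put $r=\lceil\log_2n\rceil$, $m=n-r-2$ and $h=\lceil m/2\rceil$. The alphabet consists of $a$, $b$, counter symbols $z_1,\dots,z_r$, and a set $X$ of $m$ further symbols. The counter symbols follow the familiar ruler sequence, and will force $h$ members of $X$ to occur between $a$ and $b$.

For $0\le j\le r$, let $Z_j=\{a,b,z_1,\dots,z_j\}$ and $h_j=\lceil h/2^{r-j}\rceil$. Then $h_0=1$ and $h_r=h$. For $j\ge1$, we have $h_j=2h_{j-1}$ if $h_j$ is even, and $h_j=2h_{j-1}-1$ if it is odd.

**Definition 8.1 (Counting Grammar).** The grammar $G_n$ consists of:

1. $\langle xx,\{x\}\rangle$ for $x\in X\cup\{a,b\}$;
2. $\langle pq,\{p,q,z_j\}\rangle$ for $1\le j\le r$ and $p,q\in Z_{j-1}$, except when $q=b$ and $h_j$ is odd;
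3. $\langle pq,\Sigma\rangle$ for $p,q\in Z_r$.

It has at most $n+O(\log^3n)$ constraints.

**Lemma 10.** *The language $L(G_n)$ is finite. If $a$ precedes $b$ in one of its strings, at least $h$ distinct members of $X$ lie between them. Every $h$-element subset of $X$ is, in some string of the language, exactly the set of members of $X$ between $a$ and $b$.*

*Proof.* By item 1, each member of $X\cup\{a,b\}$ occurs at most once. By item 3, no two members of $Z_r$ are adjacent. So strings have length at most $2m+1$.

Suppose $a$ precedes $b$. Project the substring from $a$ to $b$ onto $Z_j$, and let $g_j$ be the number of gaps between consecutive symbols of this projection. Then $g_0=1$. By item 2, every gap on $Z_{j-1}$ contains $z_j$, except possibly the last gap when $h_j$ is odd. By induction, $g_j\ge h_j$. By item 3, each of the $g_r\ge h$ gaps on $Z_r$ contains a member of $X$, and these members are distinct.

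Conversely, let $V\subseteq X$ have size $h$, and start from $ab$. For $j=1,\dots,r$, insert one $z_j$ into every gap, omitting the last gap when $h_j$ is odd. There are now exactly $h$ gaps. Put a different member of $V$ into each. Items 1 and 3 clearly hold. For item 2, consider an occurrence of $q\in Z_{j-1}$ other than the initial $a$ or an excepted $b$. It is immediately preceded by $z_j$ on the tier $Z_j$, and hence also on $\{p,q,z_j\}$. □

**Theorem 4.** *The string grammar $G_n$ has $O(n)$ constraints, each local or on a tier of at most three symbols, and the following hold.*

1. *The canonical grammar of $L(G_n)$ has $\Omega(2^n/n^{3/2})$ constraints.*
2. *Suppose an online learner identifies $L(G_n)$ and every language obtained by adding one constraint to $G_n$. Then it uses $\Omega(2^n/n^{3/2})$ bits on some text for $L(G_n)$.*

*Proof.* Write $L=L(G_n)$. Since $2^m\ge2^n/(8n)$, both $C_m$ and $\binom m{h-1}$ are $\Omega(2^n/n^{3/2})$.

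For $Y\subseteq X$, Lemma 10 shows that $L$ obeys $\langle ab,\{a,b\}\cup Y\rangle$ exactly when $|X\setminus Y|<h$. Each $Y$ with $|X\setminus Y|=h-1$ therefore gives a canonical constraint. This proves the first claim.

For an $h$-element set $V\subseteq X$, let $E_V$ be the set of strings of $L$ that violate $\langle ab,\{a,b\}\cup(X\setminus V)\rangle$. By Lemma 10, these are the strings in which $a$ precedes $b$ and the members of $X$ between them are exactly $V$. The $C_m$ sets $E_V$ are finite, nonempty and pairwise disjoint. By assumption, the learner identifies each $L\setminus E_V$.

For every family $I$ of $h$-element subsets of $X$, fix a finite list $t_I$ of the strings in $\bigcup_{V\in I}E_V$. Suppose $t_I$ and $t_J$ lead to the same state, and $V\in I\setminus J$. Let $t$ be a text for $L\setminus E_V$. Then $t_It$ is a text for $L$, while $t_Jt$ is a text for $L\setminus E_V$. The learner makes the same conjectures throughout $t$ in both runs, so it fails on one of them.

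The $2^{C_m}$ lists therefore lead to distinct states, and one of these states has length at least $C_m$. Every list extends to a text for $L$. □

Both bounds are within a factor $O(n^2)$ of the worst case over the whole class.

The construction also bears on the data bound in Swanson (2025). Lemmas 2 and 3 there assert that MTSL-BUFIA succeeds on a sample polynomial in the size of *any* grammar for the target. But a sample from $L$ that misses some $E_V$ lies in $L\setminus E_V$, and so does the language returned. The algorithm thus needs at least $C_m$ strings for $L(G_n)$, and the assertion cannot hold in that generality.

## 9 Conclusion

The canonical grammar of an MTSL-2 string language has at most $n\binom n{\lfloor n/2\rfloor}$ constraints, and a cyclic construction attains this number for every $n$. The same number gives the optimal memory of a deterministic online learner asymptotically, and the optimal number of tier tests up to a constant. Over trees, and over strings with wider factors, the interaction behind this bound can be avoided, and searching each factor separately is optimal up to a constant. Small tiers in the target grammar do not keep its canonical form small. Restricting the targets to $O(n)$ constraints does not allow online learning with polynomial memory.

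Several questions remain. The leading constants in Theorem 3 are undetermined. The memory-optimal learner of Lemma 1 uses an enumeration of all theories, while the explicit learner of Section 4.1 has fast updates but uses a factor of order $\sqrt n$ more memory. It would be useful to have both properties at once. Finally, all these bounds concern the worst case, and they leave open how large canonical grammars are for attested linguistic patterns.
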